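# How Much Can One Record Move a Matching Probability Matrix?

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private regression on linked data requires a bound $M$ on how far one record can move the matrix of matching probabilities in entrywise $\ell_1$ norm. Lin, Paquette and Kolaczyk introduced this bound as an assumption. We derive it for one-to-one linkage of two files of size $n$, in terms of the ratio $\lambda$ of the largest linkage weight to the smallest. For the exact posterior, the worst-case value of $M$ has order $\min\{n,\sqrt\lambda\}$ when $\lambda\ge n$, and it is $O(\sqrt{\lambda\ln\lambda})$ for every $n$. For the Sinkhorn approximation the exponent is different: $M=O(\lambda^{1/3})$, which is sharp when $\lambda\le n^{3/2}$. As an application, we determine the worst-case error of privately releasing the Lahiri–Larsen estimator. With posterior probabilities, a fixed privacy budget and $\lambda\ge n$, this error has order $\min\{1,\sqrt\lambda/n\}$.

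## Media Summary

When two files are linked one-to-one, records compete for partners. Correcting one person's date of birth can displace a second person, who displaces a third. A privacy guarantee must hide this whole chain reaction. We determine how large the reaction can be. It is governed by the square root of the strength of the matching evidence, or by its cube root if a common approximation is used. This tells an analyst how the privacy noise must scale.

## 1. Introduction

Record linkage joins files that describe the same individuals but share no reliable key. Lahiri and Larsen (2005) showed how to remove the resulting bias from linear regression by using the matching probability matrix (MPM) $Q$. Lin, Paquette and Kolaczyk (2023) made their estimator differentially private.

The obstacle they identified is that one individual's identifiers can affect many rows of $Q$. Their Assumption (A2), the *bounded linkage model*, requires $\|Q-Q'\|_1\le M$ for all neighboring datasets. Their noise grows linearly with $M$. They support a constant $M$ by appealing to small blocks or to changes that affect few records, and their experiments take $M\le1$.

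Once a linkage model is chosen, however, $Q$ is a definite function of the identifiers, and $M$ can no longer be chosen freely. We ask what its value is. We consider the Bayesian posterior over one-to-one linkages and its Sinkhorn approximation, assuming only that the linkage weights lie in $[1,\lambda]$. The worst-case values of $M$ are as follows.

| MPM | Upper bound for all $n$ | Exact order |
|---|---|---|
| Posterior | $O(\min\{n,\sqrt{n+\lambda},\sqrt{\lambda\ln\lambda}\})$ | $\min\{n,\sqrt\lambda\}$ when $\lambda\ge n$ |
| Sinkhorn | $88\lambda^{1/3}+4$ | $\lambda^{1/3}$ when $\lambda\le n^{3/2}$ |

Thus (A2) holds without any blocking when $\lambda$ is fixed. We also show that linking a constant fraction of the records correctly forces $\lambda$ to be at least of order $n$. At that scale one record can move the posterior MPM by order $\sqrt n$, even when the MPM follows the exchangeable linkage error model.

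The exponent matters for estimation. A bound linear in $\lambda$ would be no better than the trivial bound $2n$ whenever linkage is accurate. The square-root bound permits a consistent private release for all $\lambda=o(n^2)$, and no mechanism extends this range.

Section 2 gives the setting and earlier work, and Section 3 describes the private algorithm. Section 4 states the results, Section 5 works out two examples, and Section 6 lists what remains open. Proofs are in the Appendix.

## 2. Preliminaries

Throughout, $n\ge2$ and $\lambda\ge2$. The symbols $c,C,\lambda_0$ denote positive absolute constants, and $c,C$ may change between occurrences. The norm $\|\cdot\|_1$ is entrywise.

### 2.1 Linear Regression with One-to-One Linkage

One file holds covariates $x_j\in\mathbb R^d$ with identifiers $\phi_j$. The other holds responses $z_i$ with identifiers $\psi_i$. We have $z_i=y_{\sigma(i)}$ for an unknown permutation $\sigma$, where $y=X\beta+e$.

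A weight function, fixed in advance, assigns each pair $(\psi_i,\phi_j)$ a likelihood ratio $A_{ij}$ for being a match (Fellegi and Sunter, 1969). We scale the weights to lie in $[1,\lambda]$. Under a uniform prior on $\sigma$, the posterior is

$$
\mathbb P(\sigma)=\frac{\prod_i A_{i\sigma(i)}}{\operatorname{per}A},
$$

where $\operatorname{per}$ is the permanent. Sadinle (2017) develops Bayesian models of this kind. We study two MPMs.

* The **posterior MPM** $Q^{\rm post}(A)$ has entries $q_{ij}=\mathbb P(\sigma(i)=j)$.
* The **Sinkhorn MPM** $Q^{\rm sink}(A)$ is the unique doubly stochastic matrix of the form $(u_iA_{ij}v_j)$ with $u,v>0$ (Sinkhorn, 1964).

With $W=QX$, the Lahiri–Larsen estimator is

$$
\hat\beta^{\rm RL}=(W^\top W)^{-1}W^\top z .
$$

Reordering the responses by a declared linkage permutes the rows of $Q$ and $z$ together and does not change the estimator. We therefore keep both files in storage order.

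### 2.2 Differential Privacy

Two datasets are neighbors if they differ in at most one record of each file. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private if

$$
\mathbb P(\mathcal M(\mathcal D)\in O)\le e^\epsilon\,\mathbb P(\mathcal M(\mathcal D')\in O)+\delta
$$

for all neighbors $\mathcal D,\mathcal D'$ and all events $O$. For $\epsilon<1$, a statistic with $\ell_2$-sensitivity $B$ becomes private after adding independent Gaussian noise with standard deviation $B\sqrt{2\ln(1.25/\delta)}/\epsilon$ to each coordinate (Dwork and Roth, 2014).

**Definition 1 (Linkage sensitivity).** Let

$$
M_{\rm post}(n,\lambda)=\sup\|Q^{\rm post}(A)-Q^{\rm post}(A')\|_1 ,
$$

where $A,A'\in[1,\lambda]^{n\times n}$ agree outside one row and one column. Define $M_{\rm sink}(n,\lambda)$ in the same way.

These are the smallest constants for which (A2) holds for every weight function with range $[1,\lambda]$.

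### 2.3 Related Work

The quantity $M_{\rm post}$ is a total influence for weighted perfect matchings. For *partial* matchings at fixed activity, worst-case total influence grows as the square root of the degree (Bayati et al., 2007; Chen, Liu and Vigoda, 2021a). Chen, Chen and Zhang (2026) and Miao and Yin (2026) remove the degree from the corresponding $\ell_2$ bounds. Our problem has complete matchings, degree $n$ and the $\ell_1$ norm. Yoshida and Zhou (2021) study the sensitivity of algorithms for maximum matching.

Barvinok (2017) found zero-free regions for permanents with bounded entries. Zero-freeness is a known route to dimension-free influence bounds (Chen, Liu and Vigoda, 2021b), so our contribution is the dependence on $\lambda$. We know of no earlier dimension-free bound that is sublinear in $\lambda$ for either MPM.

Stability of Sinkhorn scaling has been studied by Carlier and Laborde (2020), Eckstein and Nutz (2022), and Deligiannidis, De Bortoli and Doucet (2024). Debouchage et al. (2026) treat total variation. Duan, Lyu and Powell (2026, Theorem 2.2) prove a Hölder-$\frac12$ bound in the marginals, which on our scale grows like $\sqrt n$. The classical contraction coefficient is $(\lambda-1)/(\lambda+1)$, and summing its powers costs a factor of order $\lambda$.

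Our proofs borrow three ideas. Rebalancing a signed measure along a tree of conditionings, with a quadratic potential to control the cost, comes from recent work on counting common bases of matroids (OpenAI, 2026). Chen, Vigoda and Yang (2026) use related flow estimates for permanents. Exploring an alternating path is a standard coupling device, used for example by Chen and Gu (2024). The gamma integral that connects permanents to partial matchings is classical (see Godsil, 1981).

## 3. Differentially Private Algorithm

We use the sufficient statistics perturbation of Lin, Paquette and Kolaczyk (2023), with their assumed constant replaced by a proved one. Assume $\|x_j\|_2\le c_x$ and $|z_i|\le R$.

**Algorithm 1.** The inputs are the two files, a weight function with range $[1,\lambda]$, a choice of MPM, and $\epsilon,\delta\in(0,1)$.

1. Compute $A$, the chosen MPM $Q$, and $W=QX$.
2. Let $M$ be the upper bound from Theorem 4.1 or 4.2. Set
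$$B=2c_x^2(M+2)+Rc_x(M+4),\qquad \omega=B\sqrt{2\ln(1.25/\delta)}/\epsilon .$$
3. Draw $U\in\mathbb R^{d\times d}$ and $u\in\mathbb R^d$ with independent $\mathcal N(0,\omega^2)$ entries.
4. Output $\hat\beta^{\rm priv}=(W^\top W+U)^{-1}(W^\top z+u)$.

The noise level depends only on public quantities.

## 4. Theoretical Results

### 4.1 Sensitivity of the Posterior

**Theorem 4.1 (Square-root law).**

(i) For all $n$ and $\lambda$,
$$M_{\rm post}(n,\lambda)\le C\min\{n,\ \sqrt{n+\lambda},\ \sqrt{\lambda\ln\lambda}\}.$$

(ii) If $\lambda\ge\max\{n,\lambda_0\}$, then $M_{\rm post}(n,\lambda)\ge c\min\{n,\sqrt\lambda\}$.

The two bounds match in the range of (ii). They also place $\sup_nM_{\rm post}(n,\lambda)$ between $c\sqrt\lambda$ and $C\sqrt{\lambda\ln\lambda}$ for $\lambda\ge\lambda_0$. The next result shows why large $\lambda$ is the relevant case.

**Proposition 4.1.** The posterior MPM satisfies $\sum_i\max_jq_{ij}\le C\lambda$. Hence any declared linkage has at most $C\lambda$ correct links in posterior expectation.

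### 4.2 Sensitivity of Sinkhorn Scaling

**Theorem 4.2 (Cube-root law).**

(i) Let $A$ be a matrix of any shape with entries in $[1,\lambda]$, and let $Q,Q'$ be two positive diagonal scalings of $A$. Then
$$\|Q-Q'\|_1\le22\lambda^{1/3}\eta,\qquad \eta:=\|(Q-Q')\mathbf 1\|_1+\|(Q-Q')^\top\mathbf 1\|_1 .$$
Consequently, $M_{\rm sink}(n,\lambda)\le88\lambda^{1/3}+4$.

(ii) If $\lambda_0\le\lambda\le n^{3/2}$, then $M_{\rm sink}(n,\lambda)\ge c\lambda^{1/3}$.

Part (i) is also a total-variation Lipschitz bound for discrete entropic optimal transport, with no condition on the positive marginals. For linkage, the added stability has a price: the Lahiri–Larsen estimator need not be unbiased when $Q$ differs from the posterior.

### 4.3 Privacy Guarantees and Error Bounds

**Theorem 4.3.**

(i) Algorithm 1 is $(\epsilon,\delta)$-differentially private. Fix $d,c_x,R$ and $\kappa>0$. If $W^\top W\succeq\kappa nI_d$ and $\omega=o(n)$, then
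$$\|\hat\beta^{\rm priv}-\hat\beta^{\rm RL}\|_2=O_P\!\left(\frac{M\sqrt{\ln(1.25/\delta)}}{n\epsilon}\right).$$

(ii) Use the posterior MPM, and let $\lambda\ge\max\{n,\lambda_0\}$. There are a weight function and two neighboring datasets, with $d=c_x=R=1$ and $W^\top W\ge0.9n$, for which the following holds. On at least one of the two datasets, any given $(\epsilon,\delta)$-differentially private $\tilde\beta$ satisfies
$$\mathbb P\Big(|\tilde\beta-\hat\beta^{\rm RL}|\ge c\min\{1,\sqrt\lambda/n\}\Big)\ge\frac{1-\delta}{1+e^\epsilon}.$$

Fix the privacy budget and consider bounded, well-conditioned datasets. With the posterior MPM, the release error can vanish uniformly if and only if $\lambda=o(n^2)$. It is $o_P(n^{-1/2})$ if $\lambda\ln\lambda=o(n)$, and it cannot be uniformly $o_P(n^{-1/2})$ if $\lambda\ge n$. With the Sinkhorn MPM, it is $o_P(n^{-1/2})$ for all $\lambda=o(n^{3/2})$.

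## 5. Examples

### 5.1 A Chain of Near Agreements

Let the identifier be one integer. Give a pair weight $\lambda$ if its identifiers differ by at most one, and weight $1$ otherwise. For an even $\ell$ with $2\le\ell\le n$, set $\phi_j=2j$ and $\psi_i=2i-1$ for $i,j\le\ell$. Give all other records the identifier $-2$.

The first $\ell$ records have exactly one linkage in which every pair agrees, namely $i\mapsto i$. Now change $\psi_1$ to $2\ell+1$. The only such linkage becomes the cyclic shift $i\mapsto i-1$, with $1\mapsto\ell$.

The Appendix shows that the posterior follows this shift when $\ell\le c\sqrt\lambda$ and $n\le\lambda$. The square root appears because the chain has about $\ell^2$ shortcuts, each of relative weight $1/\lambda$.

### 5.2 Exchangeable Linkage Errors

Let $A=\mathbf 1\mathbf 1^\top+nI_n$, which corresponds to exact agreement on a key. By symmetry, $Q^{\rm post}$ has one diagonal value and one off-diagonal value. This is the exchangeable linkage error model.

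Split each diagonal weight as $1+n$, and let $k$ count the links that use a summand $1$. Then

$$\mathbb P(k)\propto\binom nk k!\,n^{n-k}\propto\prod_{s<k}(1-s/n)\le e^{-k(k-1)/(2n)} .$$

By dominated convergence, $k/\sqrt n$ tends to a standard half-normal variable, together with its moments. The $k$ links form a uniform permutation, so $\operatorname{tr}Q=n-\mathbb Ek+O(1)$.

Corrupt one key so that its row becomes all ones. This multiplies the weight of $k$ by $k/n$. Therefore

$$\|Q-Q'\|_1\ge\frac{\mathbb Ek^2}{\mathbb Ek}-\mathbb Ek-O(1)\sim\Big(\sqrt{\pi/2}-\sqrt{2/\pi}\Big)\sqrt n\approx0.455\sqrt n .$$

So exchangeability does not give a constant $M$, even when the linkage accuracy tends to one.

## 6. Discussion

The bounded linkage model follows from a bound on the linkage weights, with exponent $1/2$ for the posterior and $1/3$ for Sinkhorn scaling.

We have not determined $M_{\rm post}$ when $n$ is much larger than $\lambda$, and we do not know whether the factor $\sqrt{\ln\lambda}$ is needed. The constants are not optimized. Theorem 4.3(ii) concerns the worst-case release of $\hat\beta^{\rm RL}$ at a fixed budget. It does not settle the dependence on $\epsilon$, and it is not a minimax bound for $\beta$ under a sampling model. Finally, we assume that the weight function is public and that $Q$ is computed exactly. Estimating the weights from the same files would need its own privacy analysis.

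## Appendix A. Proofs

### A.1 Lemmas

We use three published facts.

**(F1)** (Heilmann and Lieb, 1972.) Draw a partial matching of a bipartite graph with probability proportional to the product of its nonnegative edge weights. The events that two distinct vertices are uncovered have nonpositive covariance if the vertices are on the same side, and nonnegative covariance otherwise.

**(F2)** (Alexandrov–Fenchel inequality; see Egorychev, 1981.) Let $H(f,g)$ be the permanent of a matrix with rows $f,g$ and fixed nonnegative remaining rows. Then $H(f,v)^2\ge H(f,f)H(v,v)$ for all real $f$ and all $v\ge0$.

**(F3)** (Barlow and Proschan, 1965, Chapter 2.) If $t>0$ has a log-concave density and mean $\tau$, then $\mathbb Et^2\le2\tau^2$, and $\mathbb P(t\ge s\tau)\ge e^{-s}$ for $0\le s\le1$.

A *system* is a matrix $A\in[1,\lambda]^{I\times J}$. It is *square* if $|J|=|I|$ and *wide* if $|J|=|I|+1$. For a partial matching $F$, let $k$ be the number of uncovered rows and $T$ the set of uncovered columns. Define

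$$\mathbb P(F)=\frac1Y\,k!\prod_{(i,j)\in F}(A_{ij}-1),$$

where $Y$ is the normalizing constant. Write $\alpha(T)=\sum_{j\in T}\alpha_j$ for a vector $\alpha$, and let $A_i$ be row $i$.

To interpret this law, expand $A_{ij}=1+(A_{ij}-1)$ in the weight of an injection $I\to J$. This colors each link *background* (weight $1$) or *signal* (weight $A_{ij}-1$). A set $F$ of signal links has $k!$ completions in a square system and $(k+1)!$ in a wide one. Hence:

* In a square system, $F$ is the signal part of a colored posterior permutation.
* In a wide system, $Y$ is the sum of the weights of all colored injections, each divided by $1+k$.

For a square system, put $m_i=\lambda+\mathbb EA_i(T)$. For a wide system, put

$$Z_a=\operatorname{per}A[I,J\setminus a],\qquad H^i_{ab}=\operatorname{per}A[I\setminus i,J\setminus\{a,b\}],\qquad N=\sum_iH^i,$$

with $H^i_{aa}=0$. Expansion along row $i$ gives $H^iA_i=Z$. The coloring gives

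$$Z_a=Y\,\mathbb P(a\in T),\qquad N_{ab}=Y\,\mathbb P(a,b\in T)\quad(a\ne b).\tag{1}$$

**Lemma A.1.**

(a) In a wide system, let $\zeta_a=Z_a/\sum_bZ_b$. For $a\ne b$,
$$\frac{c\,Z_aZ_b}{1+\lambda\min\{\zeta_a,\zeta_b\}}\le YN_{ab}\le CZ_aZ_b .$$

(b) In a square system, $\sum_i1/m_i\le11$.

(c) In a square system, let $m\ge2\lambda$, and let $S$ be a nonempty set of rows with $m\le m_i\le2m$. Then
$$\mathbb E\max_{i\in S}\sqrt{\frac{\lambda}{\lambda+A_i(T)}}\le C\left(\sqrt{\frac\lambda m}+\frac{\lambda\ln m}{m}\right).$$

*Proof.* Use $k!=\int_0^\infty e^{-t}t^k\,dt$ to introduce a variable $t$, with mean $\tau=1+\mathbb Ek$. Given $t$, the law $\mathbb P_t$ of $F$ is that of (F1), with edge weights $(A_{ij}-1)/t$. Let $1_v$ indicate that vertex $v$ is uncovered, and put $p_v(t)=\mathbb E_t1_v$ and $\bar p_v=\mathbb E1_v$.

On either side, the number of uncovered vertices is $k$ plus a constant. Applying (F1) to each side in turn gives

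$$0\le t\,p_v'(t)=\operatorname{Cov}_t(1_v,k)\le p_v(t).\tag{2}$$

This has three consequences.

First, conditioning on $1_v=1$ raises the uncovered probability of each vertex on the opposite side, and these increases sum to at most one. The same holds in every subgraph.

Second, summing (2) over rows gives $\operatorname{Var}_tk\le\mathbb E_tk$. The log-density of $t$ has second derivative $(\operatorname{Var}_tk-\mathbb E_tk)/t^2$, so (F3) applies.

Third, $p_v(t)$ is nondecreasing and $p_v(t)/t$ is nonincreasing. Together with (F3), this gives

$$\min\{1,t/\tau\}\le\frac{p_v(t)}{p_v(\tau)}\le\max\{1,t/\tau\},\qquad \frac{p_v(\tau)}e\le\bar p_v\le2p_v(\tau).\tag{3}$$

Removing the edge that covers a column $a$ gives the identity

$$\frac1{p_a(t)}=1+\frac1t\sum_i(A_{ia}-1)\,\mathbb P_t(1_i=1\mid1_a=1),\tag{4}$$

and the same identity holds for rows.

(a) By (F1), (3) and (F3),
$$\mathbb P(a,b\in T)\le\mathbb E[p_a(t)p_b(t)]\le3e^2\bar p_a\bar p_b .$$
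For the lower bound, apply (4) with and without column $b$. The first consequence of (2), used in the graph without $a$, yields
$$\frac1{\mathbb P_t(a\in T\mid b\in T)}\le\frac1{p_a(t)}+\frac\lambda t .$$
Restricting to the event $t\ge\tau$ gives
$$\mathbb P(a,b\in T)\ge\frac1e\cdot\frac{p_b(\tau)}{1/p_a(\tau)+\lambda/\tau}\ge\frac{\bar p_a\bar p_b}{4e(1+\lambda\bar p_a/\tau)} .$$
In a wide system $\sum_a\bar p_a=\tau$, so $\bar p_a/\tau=\zeta_a$. Now use (1) and the symmetry in $a,b$.

(b) We have $\tau\le m_i$ and, by (3), $\lambda+\mathbb E_\tau A_i(T)\le em_i$. The row form of (4) and the first consequence of (2) give
$$p_i(\tau)\ge\frac{\tau}{\tau+\lambda+\mathbb E_\tau A_i(T)}\ge\frac{\tau}{(1+e)m_i}.$$
Also $\sum_ip_i(\tau)\le e\,\mathbb Ek\le e\tau$. The claim follows because $e(1+e)<11$.

(c) For numbers $s_j\in(0,1]$,
$$\mathbb E_t\prod_{j\in T}s_j\le\prod_j\big(1-(1-s_j)p_j(t)\big).$$
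To see this, insert the factors one at a time. Tilting by $s_j^{1_j}$ divides the edge weights at $j$ by $s_j$, so (F1) continues to apply. By (F1), each tilt can only raise the uncovered probabilities of the other columns.

The usual lower-tail Chernoff bound therefore holds for $A_i(T)$ under $\mathbb P_t$. Put $\theta=\min\{1,t/\tau\}$. For $i\in S$ we have $\mathbb EA_i(T)\ge m/2$, so (3) gives $\mathbb E_tA_i(T)\ge\theta m/4$. By (b), $|S|\le22m$. Hence
$$\mathbb P_t\Big(\min_{i\in S}A_i(T)<\theta m/8\Big)\le22m\,e^{-\theta m/(32\lambda)} .$$
This is at most $22/m$ when $\theta\ge\theta_0:=64\lambda(\ln m)/m$. By (F3), $\mathbb P(\theta<s)\le s$ for all $s>0$, so $\mathbb E\theta^{-1/2}\le2$. The expectation in (c) is thus at most $2\sqrt{8\lambda/m}+\theta_0+22/m$. ∎

**Lemma A.2.** In a wide system, let $H(f,g)=f^\top H^ig$.

(a) If $v\ge0$ and $H(v,v)>0$, then $-H$ is positive semidefinite on $\{f:H(f,v)=0\}$.

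(b) If $f,g,v\ge0$, then $H(f,g)H(v,v)\le2H(f,v)H(g,v)$.

*Proof.* Part (a) is immediate from (F2). For (b), we may assume $H(v,v)=1$. Put $f'=f-H(f,v)v$, and define $g'$ likewise. Since $H(f,f)\ge0$, we have $-H(f',f')\le H(f,v)^2$, and similarly for $g'$. By (a) and Cauchy–Schwarz, $H(f',g')\le H(f,v)H(g,v)$. Finally, $H(f,g)=H(f',g')+H(f,v)H(g,v)$. ∎

In a wide system, call $h\in\mathbb R^J$ *balanced* if $\sum_aZ_ah_a=0$. Define

$$D_{ij}(h)=A_{ij}(H^ih)_j,\qquad \Phi(h)=-h^\top Nh,\qquad \Gamma_i=\sum_{a\ne b}\frac{A_{ia}A_{ib}(H^i_{ab})^2}{N_{ab}} .$$

Here $D_{ij}(h)$ is the signed weight of the link $(i,j)$ when $h$ is appended to $A$ as an extra row. For balanced $h$,

$$0\le\Phi(h)\le\min\Big\{\sum_aZ_ah_a^2,\ \frac CY\Big(\sum_aZ_a|h_a|\Big)^2\Big\}.\tag{5}$$

The lower bound is Lemma A.2(a), applied to each $H^i$ with $v=A_i$. The first upper bound holds because (1) gives $h^\top Nh+\sum_aZ_ah_a^2=Y\,\mathbb E[h(T)^2]\ge0$. The second follows from Lemma A.1(a).

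The next lemma shows that the drop in $\Phi$ on revealing one row's partner controls the effect of $h$ on that row.

**Lemma A.3.** Fix a balanced $h$ and a row $i$. For each $j$, consider the wide system obtained by deleting row $i$ and column $j$. These systems have balanced vectors $h^{(j)}$ such that

$$D_{rl}(h)=\sum_{j\ne l}A_{ij}D_{rl}(h^{(j)})\qquad(r\ne i),\tag{6}$$

$$\|D_i(h)\|_1^2\le2\Gamma_i\Big(\Phi(h)-\sum_jA_{ij}\Phi(h^{(j)})\Big).\tag{7}$$

Quantities involving $h^{(j)}$ are computed in its own system.

*Proof.* Write $\alpha=A_i$ and $H=H^i$. Since $\sum_jD_{ij}(h)=Z^\top h=0$, the Laplace equation
$$\sum_a\alpha_j\alpha_aH_{ja}(\xi_j-\xi_a)=D_{ij}(h),\qquad j\in J,\tag{8}$$
on the complete graph has a solution $\xi$. Choose its additive constant so that $g=(\alpha_a\xi_a)_a$ satisfies $H(g,\alpha)=0$. Define
$$h^{(j)}_a=h_a+\alpha_a(\xi_a-\xi_j),\qquad a\ne j .$$
In the $j$th smaller system, $H_{ja}$ plays the role of $Z_a$. So (8) says exactly that $h^{(j)}$ is balanced.

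For $r\ne i$, let $V^r_{jab}=\operatorname{per}A[I\setminus\{i,r\},J\setminus\{j,a,b\}]$, taken to be zero unless $j,a,b$ are distinct. This array is symmetric, and $\sum_j\alpha_jV^r_{jab}=H^r_{ab}$. By antisymmetry in $j$ and $a$,
$$\sum_{j,a}V^r_{jab}\,\alpha_j\alpha_a(\xi_a-\xi_j)=0\quad\text{for every }b.\tag{9}$$
This proves (6).

Next expand $\sum_{j,a,b}\alpha_jV^r_{jab}h^{(j)}_ah^{(j)}_b$. The cross terms vanish by (9). In the term quadratic in $\xi$, symmetry in $j,a,b$ lets us replace $(\xi_a-\xi_j)(\xi_b-\xi_j)$ by $\frac12(\xi_a-\xi_b)^2$. Summing over $r\ne i$ gives
$$\Phi(h)-\sum_j\alpha_j\Phi(h^{(j)})=-H(h,h)+\frac12\sum_{a,b}(N-H)_{ab}\,\alpha_a\alpha_b(\xi_a-\xi_b)^2.\tag{10}$$

Let $\mathcal E=\frac12\sum_{a,b}H_{ab}\alpha_a\alpha_b(\xi_a-\xi_b)^2$. Expanding the square shows that $\mathcal E\ge-H(g,g)$, and (8) gives $\mathcal E=H(g,h)$. By Lemma A.2(a) and Cauchy–Schwarz,
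$$\mathcal E^2\le(-H(g,g))(-H(h,h))\le\mathcal E\cdot(-H(h,h)).$$
Thus $\mathcal E\le-H(h,h)$, and (10) is at least $\frac12\sum_{a,b}N_{ab}\alpha_a\alpha_b(\xi_a-\xi_b)^2$.

Finally, (8) gives $\|D_i(h)\|_1\le\sum_{a,b}H_{ab}\alpha_a\alpha_b|\xi_a-\xi_b|$. Cauchy–Schwarz now yields (7). ∎

**Lemma A.4.** In a wide system, $\sum_{i\in S}\Gamma_i\le CY(|S|+\lambda)$ for every set $S$ of rows.

*Proof.* Let $K_i(a,b)=A_{ib}H^i_{ab}/Z_a$. This is the posterior probability that $i$ links to $b$ after column $a$ is deleted. By Lemma A.1(a),
$$\Gamma_i\le CY\sum_{a,b}K_i(a,b)K_i(b,a)\big(1+\lambda\min\{\zeta_a,\zeta_b\}\big).\tag{11}$$
Fix any column $o$. We claim that for every $U\subseteq J$,
$$\sum_{a,b\in U}K_i(a,b)K_i(b,a)\le4\sum_{b\in U}K_i(o,b).\tag{12}$$

Write $\alpha=A_i$, $H=H^i$, and let $v$ equal $\alpha$ on $U$ and zero elsewhere. Lemma A.2(b) for the vectors $(e_a,e_b,\alpha)$ gives $H_{ab}H(\alpha,\alpha)\le2Z_aZ_b$. So the left side of (12) is at most $2H(v,v)/H(\alpha,\alpha)$. The same lemma for $(e_o,\alpha,v)$ gives
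$$Z_oH(v,v)\le2H(e_o,v)H(\alpha,v)\le2H(e_o,v)H(\alpha,\alpha).$$
Since $H(e_o,v)/Z_o=\sum_{b\in U}K_i(o,b)$, this proves (12).

Taking $U=J$ bounds the first part of the sum in (11) by $4$. For the second part, take $U=\{a:\zeta_a>s\}$, sum over $i$, and integrate over $s>0$. Because $\sum_iK_i(o,b)\le1$,
$$\sum_i\sum_{a,b}K_i(a,b)K_i(b,a)\min\{\zeta_a,\zeta_b\}\le4\int_0^\infty|\{a:\zeta_a>s\}|\,ds=4 .\qquad∎$$

**Lemma A.5.** In a wide system, every balanced $h$ and every set $S$ of rows satisfy
$$\sum_{i\in S}\|D_i(h)\|_1\le C\sqrt{(|S|+\lambda)\,Y\Phi(h)} .$$

*Proof.* Assume $S\neq\emptyset$. Order $S$ uniformly at random as $i_1,i_2,\dots$, and apply Lemma A.3 successively to its first $\rho=\lceil|S|/2\rceil$ rows.

After $s$ steps there is one system for each injection $\iota:\{i_1,\dots,i_s\}\to J$. It carries a balanced vector $h^\iota$ and a weight $w_\iota=\prod_{l\le s}A_{i_l\iota(i_l)}$. Marking its other quantities by $\iota$ as well, put
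$$\Phi_s=\sum_\iota w_\iota\Phi(h^\iota),\qquad G_s=\sum_\iota w_\iota\Gamma^\iota_{i_{s+1}},\qquad Y_s=\sum_\iota w_\iota Y^\iota .$$
By (6), (7) and Cauchy–Schwarz, $\|D_{i_{s+1}}(h)\|_1\le\sqrt{2G_s(\Phi_s-\Phi_{s+1})}$. Sum over $s<\rho$, use $\Phi_\rho\ge0$, and average over the order. This gives
$$\frac12\sum_{i\in S}\|D_i(h)\|_1\le\Big(2\Phi(h)\sum_{s<\rho}\mathbb EG_s\Big)^{1/2}.\tag{13}$$

For $s<\rho$, the row $i_{s+1}$ is uniform among $b=|S|-s\ge|S|/2$ remaining rows. Lemma A.4 therefore gives $\mathbb EG_s\le C(1+\lambda/|S|)\,\mathbb EY_s$. It remains to show that $\mathbb EY_s\le2Y$.

The quantity $Y_s$ is the sum of the weights of all colored injections $I\to J$, each divided by $1+k'$. Here $k'$ counts the background links in rows other than $i_1,\dots,i_s$. Fix a colored injection with $k$ background rows, of which $k_1$ lie in $S$. The number $L$ of these among the $b$ remaining rows of $S$ is hypergeometric, and $k'=k-k_1+L$. By Vandermonde's identity,
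$$\mathbb E\frac{1+k}{1+k'}\le\mathbb E\frac{1+k_1}{1+L}=\binom{|S|}{b}^{-1}\sum_{l\ge0}\binom{k_1+1}{l+1}\binom{|S|-k_1}{b-l}\le\frac{|S|+1}{b+1}\le2 .$$
Hence $\mathbb EY_s\le2Y$, and (13) gives the result. ∎

For a square system, let $A^{\circ i}$ be $A$ with row $i$ replaced by ones. Put
$$\Delta_S(A,i)=\sum_{r\in S}\|Q^{\rm post}_r(A)-Q^{\rm post}_r(A^{\circ i})\|_1 .$$

**Lemma A.6.** If $i\notin S$, then $\Delta_S(A,i)\le C\sqrt{(|S|+\lambda)\lambda/m_i}$. Also, $\max_jq_{ij}\le C\lambda/m_i$.

*Proof.* Let $\alpha=A_i$. Work in the wide system obtained by deleting row $i$, and write $\tilde{\mathbb E}$ for its expectation. Put
$$\mu=\tilde{\mathbb E}\,\alpha(T)=\frac{\alpha^\top Z}Y,\qquad h_a=\frac{\alpha_a}{\alpha^\top Z}-\frac1{\mathbf 1^\top Z}.$$
Then $h$ is balanced, and $\Delta_S(A,i)=\sum_{r\in S}\|D_r(h)\|_1$. Moreover,
$$\sum_aZ_a|h_a|\le2,\qquad \sum_aZ_ah_a^2\le\frac{\sum_aZ_a\alpha_a^2}{(\alpha^\top Z)^2}\le\frac{\lambda}{Y\mu}.$$
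By (5), $Y\Phi(h)\le C\lambda/(\lambda+\mu)$. Since $Z_j\le Y$, we also have $q_{ij}=\alpha_jZ_j/(Y\mu)\le\min\{1,\lambda/\mu\}$.

In view of Lemma A.5, both claims follow once $m_i\le C(\lambda+\mu)$. In the square system, $T\cup\{\sigma(i)\}$ has the law of the wide system's $T$ reweighted by $\alpha(T)$. By (1) and Lemma A.1(a),
$$\mathbb EA_i(T)\le\tilde{\mathbb E}[\alpha(T)^2]/\mu\le\lambda+C\mu .\qquad∎$$

### A.2 Proofs of the Main Results

**Proof of Theorem 4.1(i).** The bound $2n$ is trivial. Any change of one row can be made by passing through a row of ones, and columns are handled by transposition. It thus suffices to bound $\Delta_S(A,i_0)$ when $S$ consists of all rows except $i_0$. Row $i_0$ itself contributes at most $2$. Since $m_{i_0}\ge\lambda$, Lemma A.6 gives the bound $C\sqrt{n+\lambda}$.

For the bound free of $n$, first let $S$ be any nonempty set of rows with $i_0\notin S$. Draw a colored permutation $\sigma$ from the posterior of $A$, and independently draw $\sigma'$ from that of $A^{\circ i_0}$. Starting with current row $i=i_0$, repeat the following steps.

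1. If $i\in S$, stop.
2. Reveal the color of the link of $i$ in $\sigma$. If it is background, stop.
3. Reveal $j=\sigma(i)$ and $i'=(\sigma')^{-1}(j)$. If $i'=i_0$, stop. Otherwise make $i'$ the current row.

At the start of a round, let $A^*$ be the square submatrix of $A$ left after removing the revealed links of $\sigma$. By induction, the following hold given the history.

* The revealed links of $\sigma$ are all signal links, and they cover the same columns as the revealed links of $\sigma'$.
* The rest of $\sigma$ has the colored posterior law of $A^*$.
* The rest of $\sigma'$ has the posterior law of $(A^*)^{\circ i}$, with its row $i_0$ relabeled as $i$.

If we stop at step 2 or 3, the rows in $S$ have the same conditional laws under $\sigma$ and $\sigma'$.

If we stop at step 1, their conditional marginals differ in total by at most $2+\Delta_{S\setminus i}(A^*,i)$. No revealed column belongs to $T$, so the value of $m_i$ in $A^*$ is $\lambda+\mathbb E[A_i(T)\mid\text{history}]$. Apply Lemma A.6 and conditional Jensen's inequality, and then average over histories:
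$$\Delta_S(A,i_0)\le2+C\sqrt{|S|+\lambda}\;\,\mathbb E\max_{i\in S}\sqrt{\frac{\lambda}{\lambda+A_i(T)}} .\tag{14}$$

Now partition the rows other than $i_0$ by their values $m_i$ in $A$. Let $m_*=3\lambda\ln\lambda\ge2\lambda$. By Lemma A.1(b), at most $11m_*$ rows have $m_i<m_*$. By Lemma A.6, they contribute at most $C\sqrt{\lambda\ln\lambda}$.

Divide the other rows into classes $S_m=\{i\neq i_0:m\le m_i<2m\}$, for $m=m_*,2m_*,4m_*,\dots$. Since $\mathbb Ek\le\mathbb EA_i(T)\le\lambda\,\mathbb Ek$, all the $m_i$ are within a factor $\lambda$ of each other. So at most $C\ln\lambda$ classes are nonempty. By (14), Lemma A.1(c) and $|S_m|\le22m$,
$$\Delta_{S_m}(A,i_0)\le2+C\sqrt{\frac{\lambda(|S_m|+\lambda)}m}+\frac{C\lambda\ln m}{\sqrt m}.$$
Sum this over the nonempty classes. The first terms total at most $C\ln\lambda$. Lemma A.1(b) gives $\sum_m(|S_m|+\lambda)/m\le C$, so the second terms total at most $C\sqrt{\lambda\ln\lambda}$ by Cauchy–Schwarz. The third terms total at most $C\lambda(\ln m_*)/\sqrt{m_*}\le C\sqrt{\lambda\ln\lambda}$. ∎

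**Proof of Proposition 4.1.** Sum the second bound of Lemma A.6 over $i$ and use Lemma A.1(b). ∎

**Proof of Theorem 4.1(ii).** Take the two matrices of Section 5.1. Let $\ell$ be the largest even integer not exceeding $\min\{n,\sqrt\lambda/200\}$. We have $\ell\ge2$ when $\lambda_0$ is large.

In either matrix, the entries equal to $\lambda$ form a path on $2\ell$ vertices and a complete bipartite graph with $b=n-\ell$ vertices per side. Suppose $F$ leaves $k_1$ rows of the path and $k_2$ rows of the complete part uncovered.

A matching of a path is determined by its uncovered vertices, so there are at most $\ell^{2k_1}/(k_1!)^2$ choices on the path. There are at most $b!\,b^{k_2}/(k_2!)^2$ choices on the complete part. Relative to the weight $b!(\lambda-1)^n$ of the case $k_1=k_2=0$, these matchings have total weight at most
$$\frac{(k_1+k_2)!\,\ell^{2k_1}b^{k_2}}{(k_1!\,k_2!)^2(\lambda-1)^{k_1+k_2}}\le\frac{(4\ell^2/\lambda)^{k_1}}{k_1!}\cdot\frac{(4b/\lambda)^{k_2}}{k_2!}.$$
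Since $b\le\lambda$,
$$\mathbb P(k_1\ge1)\le e^4\big(e^{4\ell^2/\lambda}-1\big)\le0.01.\tag{15}$$
So with probability at least $0.99$, the first $\ell$ rows follow the identity under one matrix and the cyclic shift under the other. The diagonal entries alone give $\|Q-Q'\|_1\ge0.98\ell$. ∎

**Proof of Theorem 4.2(i).** Write $Q_{ij}=u_iA_{ij}v_j$ and $Q'_{ij}=u_i'A_{ij}v_j'$. Give row $i$ the height $f_i=u_i'/u_i$ and column $j$ the height $f_j=v_j/v_j'$. Then
$$D_{ij}:=Q'_{ij}-Q_{ij}=A_{ij}\,u_iv_j'\,(f_i-f_j).$$
List all rows and columns together by increasing height, breaking ties arbitrarily. A *cut* splits this list into an initial segment and the remainder.

*Step 1: pairs separated by a cut.* Add the row sums of $D$ over the initial segment, and subtract the column sums over that segment. The result is $-\sum|D_{ij}|$, summed over the pairs that the cut separates. The remainder of the list gives the same quantity with the opposite sign. Hence
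$$\sum_{(i,j)\text{ separated by the cut}}|D_{ij}|\le\eta/2.\tag{16}$$

*Step 2: choosing the cuts.* Put $E=\sum_{i,j}u_iv_j'|f_i-f_j|$. We show that, for every integer $L\ge1$, at most $2L$ cuts can be chosen so that the unseparated pairs contribute at most $60E/L^2$ to $E$.

Let $a_s$ and $b_s$ be the fractions of $\sum_iu_i$ and $\sum_jv_j'$ carried by the first $s$ items of the list. Write $a_s=\sin^2\theta_s$ and $b_s=\sin^2\vartheta_s$, with angles in $[0,\pi/2]$, and let $\gamma=\pi/L$. Mark item $s$ if $\lfloor(\theta_s+\vartheta_s)/\gamma\rfloor$ increases at $s$. At most $L$ items are marked. Cut on both sides of each one.

On a run $s_0+1,\dots,s_1$ of unmarked items, each angle increases by at most $\gamma$ between $s_0$ and $s_1$. Fix $s$ with $s_0<s<s_1$, and write $a=a_s$, $b=b_s$ and $\nu_s=a(1-b)+b(1-a)$. The identity $\sin^2\theta-\sin^2\theta'=\sin(\theta-\theta')\sin(\theta+\theta')$ gives
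$$a-a_{s_0}\le2\gamma\sqrt{a(1-a)}+\gamma^2a,\qquad b_{s_1}-b\le2\gamma\sqrt{b(1-b)}+\gamma^2(1-b).$$
The left sides are also at most $a$ and $1-b$, respectively. For nonnegative numbers, $x\le x_1+x_2$ and $y\le y_1+y_2$ imply $xy\le x_1y_1+xy_2+x_2y$. Therefore
$$(a-a_{s_0})(b_{s_1}-b)\le4\gamma^2\sqrt{a(1-b)\,b(1-a)}+2\gamma^2a(1-b)\le2\gamma^2\nu_s+2\gamma^2a(1-b).$$
Adding the same bound with $a$ and $b$ interchanged gives
$$(a_s-a_{s_0})(b_{s_1}-b_s)+(b_s-b_{s_0})(a_{s_1}-a_s)\le6\gamma^2\nu_s\le60\nu_s/L^2 .$$

Here $\nu_s$ is the normalized $u_iv_j'$-weight of all pairs straddling the gap between items $s$ and $s+1$. The left side is the corresponding weight of the unseparated pairs. Multiplying by the height of the gap and summing over $s$ proves the claim.

*Step 3: conclusion.* Since $1\le A_{ij}\le\lambda$, Steps 1 and 2 give
$$E\le L\eta+60E/L^2,\qquad \|D\|_1\le L\eta+60\lambda E/L^2 .$$
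Taking $L=11$ in the first inequality gives $E\le22\eta$. Taking $L=\lceil14\lambda^{1/3}\rceil$ in the second gives $\|D\|_1\le22\lambda^{1/3}\eta$.

If one row of a square matrix changes, delete that row from both Sinkhorn MPMs. What remains are two scalings of one matrix, with $\eta\le2$. The change in the MPM is therefore at most $44\lambda^{1/3}+2$. A column change obeys the same bound. ∎

**Proof of Theorem 4.2(ii).** Let $\ell=\lfloor\lambda^{1/3}/8\rfloor$ and $w=\lfloor n/\ell\rfloor$. Since $\lambda\le n^{3/2}$, we have $w\ge64\ell$. Divide the indices into groups $1,\dots,\ell$, each of size $w$ or $w+1$.

Define a symmetric matrix $A$ with entries $\lambda/8$ between consecutive groups and $1$ between other distinct groups. Within each group, use the constant that makes the row sums equal to $\lambda w$. The entries outside a row's own group sum to at most $3\lambda w/4$, so this constant lies in $[\lambda/8,\lambda]$. The Sinkhorn MPM is $Q=A/(\lambda w)$.

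Obtain $A'$ by replacing one row of group $1$ with a copy of a row of group $\ell$. Let $\bar Q$ and $\bar Q'$ be the $\ell\times\ell$ matrices of block sums of the two MPMs, counting the altered row in group $\ell$ for $\bar Q'$. Identical rows, and identical columns, have identical scaling factors. So $\bar Q$ and $\bar Q'$ are scalings of one matrix, with $\eta=2$.

By (16), $\bar D=\bar Q'-\bar Q$ has all entries in $[-1,1]$. Write $\bar Q'_{gh}=\bar Q_{gh}e^{\xi_g-\chi_h}$. For $|g-h|\le1$ we have $\bar Q_{gh}\ge w/8$, and hence $|\xi_g-\chi_h|\le16/w$. Chaining at most $2\ell$ such pairs gives $|\xi_g-\chi_h|\le32\ell/w\le1/2$ for all $g,h$.

For $|g-h|\ge2$ we have $\bar Q_{gh}\le4w/\lambda$. Thus
$$\sum_{|g-h|\ge2}|\bar D_{gh}|\le\ell^2\cdot\frac{4w}\lambda\cdot\frac{64\ell}w\le\frac12 .$$
For each $1\le s<\ell$, the row and column sums of $\bar D$ give
$$\sum_{g\le s<h}\bar D_{gh}-\sum_{h\le s<g}\bar D_{gh}=-1 .$$
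It follows that $|\bar D_{s,s+1}|+|\bar D_{s+1,s}|\ge1/2$. Regrouping the altered row changes the block sums by $2$ in $\ell_1$ norm. So $\|Q-Q'\|_1\ge(\ell-1)/2-2\ge c\lambda^{1/3}$ when $\lambda_0$ is large. ∎

**Proof of Theorem 4.3(i).** The sensitivity calculation follows Lin, Paquette and Kolaczyk (2023). Let $w_i$ be row $i$ of $W$. Both MPMs are doubly stochastic, so $\|w_i\|_2\le c_x$ and $\sum_i\|w_i-w_i'\|_2\le c_x(M+2)$ for neighboring datasets. Hence
$$\|W^\top W-W'^\top W'\|_F\le2c_x^2(M+2),\qquad \|W^\top z-W'^\top z'\|_2\le Rc_x(M+4).$$
Privacy follows from the Gaussian mechanism and post-processing. For the error, use
$$\hat\beta^{\rm priv}-\hat\beta^{\rm RL}=(W^\top W+U)^{-1}(u-U\hat\beta^{\rm RL}).$$
Here $\|\hat\beta^{\rm RL}\|_2\le c_xR/\kappa$, and both $U$ and $u$ are $O_P(\omega)=o_P(n)$. The error is therefore $O_P(\omega/n)$. ∎

**Proof of Theorem 4.3(ii).** Use the identifiers and the value of $\ell$ from the proof of Theorem 4.1(ii). In both datasets, set $x_j=z_j=(-1)^j$ for $j\le\ell$ and $x_j=z_j=1$ otherwise. Let $z^-$ be $z$ with its first $\ell$ signs reversed.

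On the event $k_1=0$, the vector $(x_{\sigma(i)})_i$ equals $z$ for the first dataset and $z^-$ for the second. It always differs from that vector in at most $2\ell$ coordinates. By (15),
$$\|W-z\|_1\le0.04\ell,\qquad\|W'-z^-\|_1\le0.04\ell .$$
So $W^\top W$ and $W'^\top W'$ lie in $[n-0.08\ell,\,n]$, while $W^\top z\ge n-0.04\ell$ and $W'^\top z\le n-1.96\ell$. The first estimate is at least $1-0.04\ell/n$, and the second is at most $1-1.88\ell/n$.

The intervals of radius $0.9\ell/n$ around the two estimates are disjoint. Let $p$ be the larger of the two probabilities that $\tilde\beta$ misses the interval for its own dataset. Differential privacy gives $1-p\le e^\epsilon p+\delta$, so $p\ge(1-\delta)/(1+e^\epsilon)$. Since $\ell\ge c\min\{n,\sqrt\lambda\}$, the result follows. ∎
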